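# A short convergence proof of the Equalization Method for the Nonlinear Generalized Transportation Problem with differentiable convex costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Equalization Method for the Nonlinear Generalized Transportation Problem (NGTP) with differentiable convex costs. We give a short, direct proof that it stops after finitely many iterations for every accuracy level $\varepsilon>0$. The proof rests on one observation: between two iterations that take flow from the same cell, the objective decreases by a fixed amount. This also gives an explicit bound on the number of iterations. With accuracy level zero, the objective values converge to the minimum. If the transportation costs are strictly convex, the iterates converge to the unique optimal solution.

**Key words:** Nonlinear Generalized Transportation Problem, Equalization Method, finite termination, pairwise Frank–Wolfe method.

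## 1. Introduction

In the Nonlinear Generalized Transportation Problem (NGTP), a good is shipped from sources to destinations and its amount may change on the way. Convex costs are charged on the routes and at the destinations. Anholcer [1] solves this problem with the Equalization Method, whose earliest form he attributes to Sikora. Each iteration moves flow from an expensive route to the cheapest route of the same source, until their marginal costs agree or the expensive route is empty.

The main theorem of [1] (Theorem 4.6) states that the method is convergent: either it stops, or every accumulation point of its iterates passes the stopping test. The argument given there applies the convergence theorem for closed algorithmic maps [2, Theorem 7.2.3]. The difficulty is that a step which empties a route can be arbitrarily short, even far from the optimum. Because of such steps the algorithmic map need not be closed (see Section 5).

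The same difficulty has been studied for related methods: the nearest point algorithm of Mitchell, Dem'yanov and Malozemov [10], the SMO algorithm for support vector machines, and the pairwise Frank–Wolfe method. For quadratic objectives, Keerthi and Gilbert [5] proved that SMO terminates by showing that the iterates converge and then analyzing the limit (see also Takahashi and Nishi [12]). Lin [7, 8] counted variables at their bounds along convergent subsequences.

The shortest earlier approach known to us, which we believe goes back to [10], treats two classes of steps separately. Untruncated steps give a definite decrease. Runs of truncated steps are shown to be finite by a second, combinatorial argument. López and Dorronsoro [9] follow this plan for quadratic objectives. Lacoste-Julien and Jaggi [6] follow it for objectives with a Lipschitz gradient, and their count of truncated steps is factorial in the number of variables. The factorial also appears in the recent analysis of Giang-Tran et al. [4], while Palmieri et al. [11] control these steps by changing the algorithm.

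In this article we count how often a single route can give up flow. One lemma then covers both classes of steps, and the theorem follows from it at once. The proof uses no closed maps, no limits of iterates, no Lipschitz condition and no enumeration of runs of truncated steps.

The ingredients have precedents. Inequality (3) below is a variant of the step length estimate in [5]. The fact that an emptied variable stays empty while the gradient hardly changes underlies [7]. The counting resembles that of Edmonds and Karp [3], who bound how often one arc can be the bottleneck of an augmenting path. Our contribution is their combination in Lemma 4.1, which we have not seen elsewhere.

Sections 2 and 3 recall the problem and the method. Section 4 contains the proof, Section 5 an example, and Section 6 closing remarks.

## 2. Formulating the problem

There are $m$ sources with supplies $a_i>0$ and $n$ destinations. Of the amount $x_{ij}$ sent from source $i$ to destination $j$, the amount $r_{ij}x_{ij}$ arrives. As in [1], unused supply is kept in an extra column $n+1$ with zero costs and $r_{i,n+1}=1$. The NGTP is to minimize

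$$f(x)=\sum_{i=1}^m\sum_{j=1}^{n+1}c_{ij}(x_{ij})+\sum_{j=1}^{n+1}f_j(x_j),\qquad\text{where } x_j=\sum_{i=1}^m r_{ij}x_{ij},$$

over the compact convex set

$$X=\Big\{(x_{ij}) \;:\; x_{ij}\ge 0,\ \ \sum_{j=1}^{n+1}x_{ij}=a_i \text{ for } i=1,\dots,m\Big\}.$$

We assume only that $c_{ij}$ and $f_j$ are convex and differentiable on intervals containing all their feasible arguments. Their derivatives are monotone and have the intermediate value property, so they are continuous. Hence the partial derivatives of $f$,

$$k_{ij}(x)=c'_{ij}(x_{ij})+r_{ij}f'_j(x_j),$$

are continuous on $X$. We call the pairs $(i,j)$ *cells* and the differences $k_{ip}-k_{iq}$ *gaps*. We write $f^\star=\min_X f$ and $\|x\|=\max_{i,j}|x_{ij}|$. The violation of the optimality conditions is measured by

$$w(x)=\max\{k_{ip}(x)-k_{iq}(x)\;:\;1\le i\le m,\ \ 1\le p,q\le n+1,\ \ x_{ip}>0\}. \tag{1}$$

This is the quantity $\max_i w_i$ of [1].

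## 3. The algorithm

**Algorithm 1** (Equalization Method [1], with accuracy level $\varepsilon>0$).

**Step 1:** *Start.* Let $x^0$ place all supplies in column $n+1$, and set $t=0$.

**Step 2:** *Test.* If $w(x^t)<\varepsilon$, stop.

**Step 3:** *Transfer.* Choose $i,p,q$ attaining the maximum in (1) at $x^t$, breaking ties by the smallest indices. Call $(i,p)$ the *donor* and $(i,q)$ the *receiver* of iteration $t$. Let $g=k_{ip}-k_{iq}$, and let $d$ have entry $-1$ at the donor, $+1$ at the receiver and $0$ elsewhere. Let $\lambda_t$ be the smallest $\lambda\ge0$ such that

$$g(x^t+\lambda d)=0\qquad\text{or}\qquad \lambda=x^t_{ip}.$$

Set $x^{t+1}=x^t+\lambda_t d$, increase $t$ by one and return to Step 2.

Equation (8) of [1] is $g(x^t+\lambda d)=0$ written out, and rule (9) there is the truncation at $x^t_{ip}$. If the equation has no root in $[0,x^t_{ip}]$, the donor is emptied. Note that the receiver has the smallest value $k_{ij}(x^t)$ in its row.

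## 4. Convergence of the method

The gaps are finitely many continuous functions on the compact set $X$. By uniform continuity there is $\delta>0$ such that, for every gap $g$ and all $x,y\in X$,

$$\|x-y\|\le\delta\quad\Longrightarrow\quad |g(x)-g(y)|\le\varepsilon/2. \tag{2}$$

**Lemma 4.1.** *The objective never increases. If the same cell is the donor in iterations $s<t$, then $f(x^s)-f(x^t)\ge\varepsilon\delta/2$.*

**Proof.** In any iteration $l$, the chosen gap $g$ starts at a value of at least $\varepsilon$ and stays nonnegative. By (2), it is at least $\varepsilon/2$ for $\lambda\le\min\{\lambda_l,\delta\}$. Therefore

$$f(x^l)-f(x^{l+1})=\int_0^{\lambda_l}g(x^l+\lambda d)\,\mathrm d\lambda\ \ge\ \frac{\varepsilon}{2}\min\{\lambda_l,\delta\}. \tag{3}$$

Now let $(i,p)$ be the donor in iterations $s$ and $t$, and let $g=k_{ip}-k_{iq}$ be the gap chosen in iteration $s$. Then $g(x^u)\le0$ for some $u$ with $s<u\le t$. Indeed, either $g(x^{s+1})=0$, or iteration $s$ empties $(i,p)$. An empty cell cannot be a donor, so in the latter case $(i,p)$ is the receiver in some iteration $u$ between $s$ and $t$. Then $k_{ip}(x^u)$ is the smallest in its row, so $g(x^u)\le 0$.

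Since $g(x^s)\ge\varepsilon$, condition (2) gives

$$\delta<\|x^u-x^s\|\le\lambda_s+\dots+\lambda_{t-1}.$$

Hence $\sum_{l=s}^{t-1}\min\{\lambda_l,\delta\}\ge\delta$, and summing (3) over $l=s,\dots,t-1$ finishes the proof. $\square$

**Theorem 4.2.** *For differentiable convex costs and every $\varepsilon>0$, the Equalization Method stops after at most*

$$m(n+1)\left(1+\frac{2\,(f(x^0)-f^\star)}{\varepsilon\delta}\right)$$

*iterations, where $\delta$ is as in (2).*

**Proof.** By Lemma 4.1, each of the $m(n+1)$ cells is the donor at most $1+2(f(x^0)-f^\star)/(\varepsilon\delta)$ times. $\square$

This proves Theorem 4.6 of [1] and shows that its first alternative always holds. We also record the consequence for *accuracy level zero*, by which we mean that the method stops only when $w(x^t)=0$.

**Corollary 4.3.** *For differentiable convex costs and accuracy level zero, either the method stops at an optimal solution, or $f(x^t)\to f^\star$ and all accumulation points of $\{x^t\}$ are optimal. If, in addition, the functions $c_{ij}$ with $j\le n$ are strictly convex, then the iterates reach or converge to the unique optimal solution.*

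**Proof.** Let $x\in X$, let $x^\star$ be optimal and let $v_i=\min_j k_{ij}(x)$. Every nonempty cell of $x$ satisfies $k_{ij}(x)\le v_i+w(x)$. By convexity,

$$f(x)-f^\star\le\sum_{i,j}k_{ij}(x)(x_{ij}-x^\star_{ij})\le\sum_i\big(a_i(v_i+w(x))-a_iv_i\big)=w(x)\sum_i a_i .$$

So if the method stops, it stops at an optimum. Otherwise, since the accuracy level affects only the stopping test, Theorem 4.2 gives $\inf_t w(x^t)=0$. As $f(x^t)$ is nonincreasing, it tends to $f^\star$, and by continuity every accumulation point is optimal.

Under the additional assumption $f$ is strictly convex on $X$, because the first $n$ columns determine the last one. The optimum is then unique, and compactness of $X$ gives convergence to it. $\square$

## 5. Illustrative example

The following example shows why a single iteration need not make definite progress. It is not used in the proof. Let $m=1$, $n=2$, $a_1=1$, $r_{11}=r_{12}=1$ and

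$$c_{11}(z)=c_{12}(z)=z^2,\qquad f_1(z)=z^2-4z,\qquad f_2(z)=z^2+z.$$

Then $k_{11}=4x_{11}-4$, $k_{12}=4x_{12}+1$ and $k_{13}=0$. For $0<\eta<1$, Step 3 acts as follows.

| Point | $w$ | Direction | Gap along the step | Next point |
|---|---|---|---|---|
| $(0,\eta,1-\eta)$ | $5+4\eta$ | $(1,-1,0)$ | $5+4\eta-8\lambda$ | $(\eta,0,1-\eta)$ |
| $(0,0,1)$ | $4$ | $(1,0,-1)$ | $4-4\lambda$ | $(1,0,0)$ |

As $\eta\to0$, the point in the first row tends to the point in the second, but neither its direction nor its successor tends to the corresponding entry. Thus the direction map and the algorithmic map are not closed at $(0,0,1)$, which fails the stopping test whenever $\varepsilon\le4$. Lemmas 4.1 and 4.4 of [1] therefore do not hold as stated, although the theorem deduced from them is true.

The iteration in the first row lowers $f$ by only $5\eta$. However, it empties cell $(1,2)$, which cannot be the donor again until it has become the cheapest in its row. Here that never happens. In general, Lemma 4.1 shows that it requires a fixed decrease of the objective.

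## 6. Conclusion

Finite termination of the Equalization Method follows from a bound on how often each cell can be the donor. If the derivatives $k_{ij}$ are Lipschitz with constant $L>0$ in the norm $\|\cdot\|$, one may take $\delta=\varepsilon/(4L)$, and the bound becomes

$$m(n+1)\left(1+\frac{8L\,(f(x^0)-f^\star)}{\varepsilon^2}\right).$$

The proof of Theorem 4.2 uses neither the starting point, nor the rule for ties, nor the separable form of $f$. It applies to any continuously differentiable convex function on $X$. For $m=1$ it therefore bounds the number of iterations that the pairwise Frank–Wolfe method with exact line search needs to make its pairwise gap smaller than $\varepsilon$. This bound includes all truncated steps and, for fixed $\varepsilon$, $\delta$ and initial error, is linear in the number of atoms.

Two limitations remain. The argument does not give the linear rate obtained in [6] under strong convexity. Also, at accuracy level zero without strict convexity, we prove convergence of the objective values and optimality of the accumulation points, but not convergence of the whole sequence of iterates.

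## References

[1] Anholcer M. (2015). The Nonlinear Generalized Transportation Problem with convex costs. Croatian Operational Research Review, 6(1), 225–239. doi:10.17535/crorr.2015.0018.

[2] Bazaraa M.S., Sherali H.D. and Shetty C.M. (2006). Nonlinear Programming. Theory and Algorithms. Third Edition, Wiley.

[3] Edmonds J. and Karp R.M. (1972). Theoretical improvements in algorithmic efficiency for network flow problems. Journal of the ACM, 19(2), 248–264.

[4] Giang-Tran K.-H., Shafiee S. and Ho-Nguyen N. (2026). Auto-conditioned Frank–Wolfe algorithms. arXiv:2605.15512.

[5] Keerthi S.S. and Gilbert E.G. (2002). Convergence of a generalized SMO algorithm for SVM classifier design. Machine Learning, 46, 351–360.

[6] Lacoste-Julien S. and Jaggi M. (2015). On the global linear convergence of Frank–Wolfe optimization variants. Advances in Neural Information Processing Systems, 28, 496–504. arXiv:1511.05932.

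[7] Lin C.-J. (2001). On the convergence of the decomposition method for support vector machines. IEEE Transactions on Neural Networks, 12(6), 1288–1298.

[8] Lin C.-J. (2002). Asymptotic convergence of an SMO algorithm without any assumptions. IEEE Transactions on Neural Networks, 13(1), 248–250.

[9] López J. and Dorronsoro J.R. (2012). Simple proof of convergence of the SMO algorithm for different SVM variants. IEEE Transactions on Neural Networks and Learning Systems, 23(7), 1142–1147.

[10] Mitchell B.F., Dem'yanov V.F. and Malozemov V.N. (1974). Finding the point of a polyhedron closest to the origin. SIAM Journal on Control, 12(1), 19–26.

[11] Palmieri A., Rinaldi F., Salzo S. and Venturini S. (2026). Iteration complexity of inexact projection-free methods for bilevel optimization. arXiv:2602.23076.

[12] Takahashi N. and Nishi T. (2005). Rigorous proof of termination of SMO algorithm for support vector machines. IEEE Transactions on Neural Networks, 16(3), 774–776.
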